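\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}
\title{Symmetric penalties and the common component\\ in simultaneous regression with two frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well penalized least squares can estimate the component shared by $K$ noisy channels. In the model of De Canditiis and De Feis, this component is sparse in one frame and the channel-specific components are jointly sparse in a second frame. We prove three lower bounds on the expected error, in the worst case over minimizers and over sparse signals of arbitrary amplitude. They hold for every pair of frames, RADWT included, and concern penalties that do not depend on the data. A convex penalty invariant under orthogonal transformations of the channels, such as a weighted group lasso, is inconsistent as $K\to\infty$. A convex penalty invariant under sign changes of the channels cannot beat the order $(\log K)^{-1/2}$. A possibly nonconvex penalty that is a nondecreasing function of the Euclidean group norms cannot beat $K^{-1/4}$. For fixed frames satisfying a single-channel compatibility condition, the first and third orders are attained, while the minimax order is $K^{-1/2}$. If the second frame is also an orthonormal basis, the logarithmic order is attained too, and the group lasso remains inconsistent under any data-driven choice of its two tuning parameters.
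\end{abstract}

{\bf Keywords} multichannel, grouped LASSO, frames, lower bounds

2010 MSC: 62G08, 62C20, 62J07

\section{Introduction}

This paper concerns the recovery of a signal that is common to $K$ channels when each channel also carries a signal of its own. De Canditiis and De Feis \cite{DD} proposed such a model for sleep EEG. A common transient is sparse in a Rational-Dilation Wavelet Transform (RADWT) frame with low Q-factor, and the channel-specific oscillations are jointly sparse in a frame with high Q-factor. They fit the model by a group lasso, prove an oracle inequality, and leave the improvement of component-specific results to future work.

The common component is observed $K$ times, so one expects an error of order $K^{-1/2}$. Under a compatibility condition this is the minimax order. We ask how close one can come by changing the weights of the group lasso, by using another mixed norm, or by passing to a nonconvex group penalty such as group SCAD or group MCP.

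None of these changes reaches $K^{-1/2}$ when the penalty is fixed in advance. The obstacle is the symmetry of the penalty across channels. We prove worst-case lower bounds of order $1$, $(\log K)^{-1/2}$ and $K^{-1/4}$ for three classes of penalties that contain these three remedies. The bounds hold for every pair of frames and require neither separability nor smoothness of the penalty. The first two have explicit constants for every $K\ge2$. Matching upper bounds, under a compatibility condition and in the logarithmic case for an orthonormal second frame, show that the three orders are sharp.

The orders have an informal explanation. Shift all the entries of a standard Gaussian vector in $\R^K$ by a small $\tau$. Its Euclidean norm becomes about $\sqrt{K(1+\tau^2)}$, which has no corner at $\tau=0$, and a corner is what a convex penalty uses to separate two sparse signals. The maximum norm keeps a corner, rounded at scale $(\log K)^{-1/2}$. A nonconvex function of the Euclidean norm can react to the shift once it stands out from the fluctuations of that norm, which happens at $\tau\approx K^{-1/4}$.

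Section 2 states the model. Section 3 defines the classes of estimators and discusses earlier work. Section 4 contains the main results, and Section 5 an example with data-driven tuning. All proofs are in the Appendix.

\section{The data model}

Let $K\ge2$ and let $\one\in\R^K$ be the vector of ones. With the channels arranged as columns, the model of \cite{DD} is
\begin{equation}\label{model}
Y=c\one^\top+\Phi B+E\in\R^{n\times K},\qquad c=\Psi\alpha ,
\end{equation}
where $E$ has independent $N(0,\sigma^2)$ entries. The matrices $\Psi\in\R^{n\times d_1}$ and $\Phi\in\R^{n\times d_2}$ have columns $\psi_i$ and $\phi_j$. The $j$-th row of $B$, written as a vector $\beta_j\in\R^K$, is the $j$-th group. Given $1\le s_1\le d_1$ and $1\le s_2\le d_2$, we suppose that
\begin{itemize}
\item[(H1)] $\alpha$ has at most $s_1$ nonzero entries;
\item[(H2)] $B$ has at most $s_2$ nonzero rows;
\item[(H3)] $\Psi$ and $\Phi$ are frames, that is, have rank $n$, and their columns have Euclidean norm one.
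\end{itemize}
Let $\Theta$ be the set of pairs $(\alpha,B)$ satisfying (H1) and (H2). As in \cite{DD}, the amplitudes are unrestricted. Any two RADWT dictionaries with normalized columns satisfy (H3).

\section{Inference}

A \emph{penalty} is a lower semicontinuous function $P(\alpha,B)\in[0,\infty]$, with $P(0,0)=0$, for which the minimum
\begin{equation}\label{V}
V(Y)=\min_{\alpha,B}\Big\{\tfrac12\|Y-\Psi\alpha\one^\top-\Phi B\|_F^2+P(\alpha,B)\Big\}
\end{equation}
is attained for every $Y$. A minimizer $(\hat\alpha,\hat B)$ gives the estimate $\hat c=\Psi\hat\alpha$. The penalty may depend on $K$, $\sigma$, $s_1$, $s_2$ and the frames. Except in Section 5, it does not depend on $Y$.

\subsection{Two symmetries}

We call $P$ \emph{isotropic} if
\[
P(\alpha,BA)\le P(\alpha,B)\quad\text{for all }A\in\R^{K\times K}\text{ with }\|A\|_{op}\le1 .
\]
Every penalty $F(\alpha,\|\beta_1\|_2,\dots,\|\beta_{d_2}\|_2)$ that is nondecreasing in the group norms is isotropic. This covers group SCAD, group MCP, best subset selection, and the penalty of \cite{DD}, which is proportional to $\|\alpha\|_1+\sqrt K\sum_j\|\beta_j\|_2$. Nondecreasing functions of the singular values of $B$ are isotropic as well. Contractions are convex combinations of orthogonal matrices, so a convex penalty is isotropic exactly when $P(\alpha,BO)=P(\alpha,B)$ for all orthogonal $O$.

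We call $P$ \emph{sign invariant} if $P(\alpha,BD)=P(\alpha,B)$ for every diagonal $D$ with entries $\pm1$. This weaker property also covers all mixed norms $\sum_j\|\beta_j\|_q$, the sparse group lasso and the entrywise lasso.

\subsection{Connections with literature}

Common plus individual decompositions appear in distributed compressed sensing \cite{Baron} and in the data shared lasso \cite{GT}. Asiaee et al.\ \cite{Asiaee} show that pooling reduces the sample size needed for the common parameter. They use independent random designs and constraints set at the true norms. In (\ref{model}) all channels have the same design.

The inconsistency found here is an incidental parameter effect in the sense of Neyman and Scott \cite{NS}. Lower bounds for classes of penalties are known in other problems. Zhang, Wainwright and Jordan \cite{ZWJ} construct a design on which coordinate-separable penalties have a local minimum with slow prediction error. Tian, Li and Avella Medina \cite{TLA} show that several families of multi-task penalties lose a dimension-dependent factor when some tasks are contaminated. Bellec \cite{Bellec} bounds the prediction error of convex estimators from below by sending the signal to infinity along a ray, and we borrow this idea in Proposition \ref{rec}. To our knowledge, the rates of the classes above for a common component have not been determined before.

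The exponent $1/4$ is familiar from the detection of a Gaussian mean in an unknown direction \cite{IS}. Collier and Dalalyan \cite{CD} show that it governs group hard thresholding for a linear functional. Lower bounds for rotation invariant algorithms are also known \cite{Ng}. Our estimators, however, are not rotation invariant. The term $\Psi\alpha\one^\top$ gives (\ref{V}) access to the channel average, which suffices for the rate $K^{-1/2}$. Our proofs therefore compare the optimal values $V(Y)$ at different data sets. For nonconvex penalties the comparison runs around a cycle, in the spirit of cyclic monotonicity \cite{Rock}.

The $\ell_1/\ell_\infty$ penalty used below is the one studied by Tropp \cite{Tropp}. The device of penalizing means and deviations separately comes from Cheng, Lu and Liu \cite{CLL} and Cai, Liu and Xia \cite{CLX}. Our group lasso upper bounds follow the standard argument of \cite{BvG} and serve as benchmarks.

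\section{Theoretical properties}

\noindent{\bf Notations.} Put $X=[\Psi,\Phi]$, $d=d_1+d_2$ and $s=s_1+s_2$. The letter $C$ denotes absolute constants, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. Let
\[
\|v\|_\Phi=\min\{\|b\|_1:\Phi b=v\},\qquad
L=\max\Big\{\max_i\|\psi_i\|_\Phi,\ \max_j\|\phi_j\|_\Psi\Big\}\ge1,
\]
with $\|\cdot\|_\Psi$ defined likewise. For tight frames, $L$ is at most the largest absolute row or column sum of $\Psi^\top\Phi$. The risk of a penalty is
\[
\risk(P)=\sup_{(\alpha,B)\in\Theta}\E\sup_{(\hat\alpha,\hat B)}\|\hat c-c\|_\Phi ,
\]
where the inner supremum is over the minimizers of (\ref{V}). Some convention on ties is necessary, since every estimator of $c$ arises from a minimizer when $P=0$. We have
\[
\|\hat c-c\|_2\le\|\hat c-c\|_\Phi\le L\|\hat\alpha-\alpha\|_1 ,
\]
and $\|v\|_\Phi\le\sqrt n\|v\|_2$ if $\Phi$ is tight. For fixed frames, the orders in $K$ are the same for every norm on $\hat c-c$.

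\medskip
\noindent{\bf Assumptions.} The lower bounds need only (H1)--(H3). The upper bounds also use the following form of the single-channel compatibility condition, which does not involve $K$.

\medskip
\noindent{\bf (A)} There is $\nu\in(0,1]$ such that, for every set $S$ indexing at most $s_1$ columns of $\Psi$ and at most $s_2$ columns of $\Phi$,
\[
\|\delta_S\|_1\le\tfrac14\|\delta_{S^c}\|_1+\nu^{-1}\sqrt{|S|}\,\|X\delta\|_2\qquad\text{for all }\delta\in\R^d .
\]

\begin{theorem}\label{convex}
Let $P$ be a convex penalty and $K\ge2$.
\begin{enumerate}
\item[(a)] If $P$ is isotropic, then $\displaystyle\risk(P)\ge\frac{\sigma}{4L}$.
\item[(b)] If $P$ is sign invariant, then $\displaystyle\risk(P)\ge\frac{\sigma}{12L^3\sqrt{\log(2K)}}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{nonconvex}
There is a constant $\gamma_0>0$, depending only on $\Psi$ and $\Phi$, such that for every $K\ge2$ and every isotropic penalty, convex or not,
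\[
\risk(P)\ge\gamma_0\,\sigma K^{-1/4}.
\]
\end{theorem}

Both proofs use only signals with a single active atom. The proof of Theorem \ref{convex} lets its amplitude tend to infinity, and the proof of Theorem \ref{nonconvex} takes it of order $\sigma K^{-1/4}$.

For the upper bounds put $\lambda(m)=5\sigma(\sqrt m+\sqrt{6\log d})$, $\ell=(\log d)/K$ and $\bar\beta_j=\one^\top\beta_j/K$.

\begin{theorem}\label{upper}
Under {\rm(A)}, the following bounds hold uniformly over $\Theta$, with the worst minimizer inside each expectation.
\begin{enumerate}
\item[(a)] For $P=\lambda(K)\big(\sqrt K\|\alpha\|_1+\sum_j\|\beta_j\|_2\big)$,
\[
\E\|\hat\alpha-\alpha\|_1\le C\sigma s\,\nu^{-2}(1+\ell^{1/2}).
\]
\item[(b)] If $\Phi$ is an orthonormal basis and $P=\frac{\sigma}{\sqrt{\log(2K)}}\big(\|\alpha\|_1+\sum_j\|\beta_j\|_\infty\big)$,
\[
\E\|\hat\alpha-\alpha\|_1\le C\sigma n/\sqrt{\log(2K)} .
\]
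\item[(c)] For $P=0$ on $\Theta$ and $P=\infty$ elsewhere,
\[
\E\|\hat\alpha-\alpha\|_1\le C\sigma s\,\nu^{-1}(\ell^{1/4}+\ell^{1/2}).
\]
\item[(d)] For $P=\lambda(1)\sqrt K\big(\|\alpha\|_1+\sum_j|\bar\beta_j|\big)+\lambda(K-1)\sum_j\|\beta_j-\bar\beta_j\one\|_2$,
\begin{gather*}
\E\|\hat\alpha-\alpha\|_1\le C\sigma s\,\nu^{-2}\ell^{1/2},\\
\E\|(\hat c-c)\one^\top+\Phi(\hat B-B)\|_F^2\le C\sigma^2\nu^{-2}(s\log d+s_2K).
\end{gather*}
\end{enumerate}
\end{theorem}

Together with the elementary minimax bound of Proposition \ref{loc}, these theorems give the exact order in $K$ of the best risk in each class, for fixed frames satisfying (A).
\begin{center}
\begin{tabular}{lll}
\hline
Class & Order & Attained by\\
\hline
Convex, isotropic & $\sigma$ & reweighted group lasso\\
Convex, sign invariant ($\Phi$ orthonormal) & $\sigma(\log K)^{-1/2}$ & $\ell_1/\ell_\infty$\\
Isotropic & $\sigma K^{-1/4}$ & best subset selection\\
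All estimators & $\sigma K^{-1/2}$ & penalty (d)\\
\hline
\end{tabular}
\end{center}
Penalty (d) is convex and invariant under permutations of the channels. Thus convexity and equal treatment of the channels are compatible with the minimax order.

Theorem \ref{convex} does not conflict with the oracle inequality of \cite{DD}, because the multichannel compatibility condition (A2) assumed there fails whenever $K\ge L/3$ and some group $j$ is active. To see this, write $\phi_j=\Psi a$ with $\|a\|_1\le L$, and take the direction $\alpha=-a$, $\beta_j=\one$, with the other groups zero. It produces the zero signal. In the norm $\|\alpha\|_1+\sqrt K\|B\|_{2,1}$, its active part has size at least $K$ and its inactive part has size at most $L\le3K$. It therefore lies in the cone on which (A2) requires the design to be injective.

\section{An example with data-driven tuning}

In \cite{DD} the tuning parameter is chosen by cross-validation. When $\Phi$ is an orthonormal basis we can treat every such rule, even with separate parameters for the two components. The next bound is in the Euclidean norm and uses amplitudes that do not depend on $K$.

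\begin{theorem}\label{tuned}
Let $\Phi$ be an orthonormal basis, $\psi$ a column of $\Psi$, and $T$ a set of at most $s_2$ indices. Put $\mu_T=\sum_{j\in T}|\phi_j^\top\psi|$. Let $c=\sigma Ln\,\psi$, let $\beta_j=-\sigma\,\mathrm{sign}(\phi_j^\top\psi)\one$ for $j\in T$, and let $\beta_j=0$ otherwise. For $x>0$, with probability at least $1-e^{-x^2/2}-Cne^{-K/C}$,
\[
\|\hat c-c\|_2\ge\sigma\Big(\frac{\mu_T}{8}-\frac{x}{\sqrt K}\Big)
\]
holds simultaneously for all $\lambda_\alpha,\lambda_\beta>0$ and all minimizers of (\ref{V}) with $P=\lambda_\alpha\|\alpha\|_1+\lambda_\beta\sum_j\|\beta_j\|_2$.
\end{theorem}

Consider two orthonormal bases with $|\psi_i^\top\phi_j|\le\mu$ and $s\mu\le1/5$. Reading off the entries of $X^\top X\delta$ gives $\|\delta_S\|_1\le\sqrt{2|S|}\,\|X\delta\|_2+\|\delta\|_1/5$, so (A) holds with $\nu=1/2$ and the whole table applies. In particular, take the identity and a normalized Hadamard matrix of order $n\ge100$, with $s_1=1$ and $s_2=\lfloor\sqrt n/5\rfloor-1$. For $|T|=s_2$, the quantity $\mu_T=s_2/\sqrt n$ is bounded below by an absolute constant. The best tuned group lasso then has expected Euclidean error at least $\sigma/C$ for all $K\ge C\log n$, while the error of penalty (d) tends to zero as $K\to\infty$.

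\section{Conclusions}

In the model of \cite{DD}, the symmetry of the penalty limits what additional channels can contribute to the common component. Under (A), penalizing the channel means separately restores the minimax order in $K$.

Some questions remain. The lower bounds of Section 4 apply to every pair of RADWT frames, but we have not verified (A) for particular RADWT parameters. We have shown that the logarithmic order is attained only for orthonormal $\Phi$. The table is sharp in $K$, and we make no such claim for its dependence on the frames or on the sparsity.

\section*{Appendix}

By rescaling we take $\sigma=1$. The function $V(Y)-\frac12\|Y\|_F^2$ is finite and concave, so $V$ is continuous and the set of minimizers has a closed graph. Hence the worst loss is measurable and a measurable choice of minimizer exists. We begin with four preliminary results.

\begin{proposition}\label{loc}
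For every estimator $\hat c$ and every column $\psi$ of $\Psi$,
\[
\sup_\Theta\E\|\hat c-c\|_\Phi\ge\|\psi\|_\Phi\sqrt{2/(\pi K)}.
\]
\end{proposition}

\begin{proof}
Take $c=t\psi$ with $t\in\R$, and $B=0$. Choose a linear functional $f$ with $f(\psi)=1$ and $|f(v)|\le\|v\|_\Phi/\|\psi\|_\Phi$. Then $f(\hat c)$ estimates $t$ in a model with sufficient statistic $N(t,1/K)$, where the minimax absolute error is $\sqrt{2/(\pi K)}$.
\end{proof}

\begin{proposition}\label{move}
Let $(\hat\alpha,\hat B)$ be a minimizer at $Y$. Suppose that $\|A\|_{op}\le1$ and $P(\hat\alpha,\hat BA)\le P(\hat\alpha,\hat B)$, and put
\[
Y'=\hat c\one^\top+(Y-\hat c\one^\top)A .
\]
Then $V(Y')\le V(Y)$. If equality holds, $(\hat\alpha,\hat BA)$ is a minimizer at $Y'$.
\end{proposition}

\begin{proof}
The residual of $(\hat\alpha,\hat BA)$ at $Y'$ is the residual of $(\hat\alpha,\hat B)$ at $Y$ multiplied by $A$. So neither term of the criterion increases.
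\end{proof}

\begin{proposition}\label{rec}
Let $P$ be convex with $\risk(P)<\infty$. Suppose either that $P$ is isotropic and $|w|_*=\|w\|_2/\sqrt K$, or that $P$ is sign invariant and $|w|_*=\|w\|_\infty$. Then there are $\kappa\in(0,\infty)$ and $\psi\in\{\pm\psi_i\}$ such that, for all $Y$, $v\in\R^n$, $w\in\R^K$ and $\tau\ge0$,
\begin{gather}
|V(Y+vw^\top)-V(Y)|\le L\kappa\,\|v\|_\Phi\,|w|_*,\label{lip}\\
\lim_{t\to\infty}\big\{V(Y+(t+\tau)\psi\one^\top)-V(Y+t\psi\one^\top)\big\}=\tau\kappa .\label{slope}
\end{gather}
\end{proposition}

\begin{proof}
The function $V$ is finite, convex and nonnegative, and $V(0)=0$. Its recession function $V_\infty(H)=\lim_{t\to\infty}V(tH)/t\in[0,\infty]$ is sublinear and satisfies $V(Y+H)\le V(Y)+V_\infty(H)$ \cite[Theorem 8.5]{Rock}. If $H_t$ is bounded, then $V(tH+H_t)/t\to V_\infty(H)$, because
\[
2V(tH/2)-V(-H_t)\le V(tH+H_t)\le\tfrac12V(2tH)+\tfrac12V(2H_t).
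\]
Since the risk is finite, there is $M<\infty$ such that every parameter in $\Theta$ admits a noise realization with $\|E\|_F\le M$ and $\|\hat c-c\|_2\le M$. Call such a realization good. Let $\kappa$ be the maximum of $V_\infty(\psi\one^\top)$ over $\psi\in\{\pm\psi_i\}$.

\emph{Step 1: $\kappa<\infty$.} Take a good realization for $c=\pm t\psi_i$ and $B=0$. Convexity and evenness in $B$ give $P(\hat\alpha,0)\le P(\hat\alpha,\hat B)$. Comparing with $(\hat\alpha,0)$, the optimal residual $\rho$ thus satisfies $\|\rho\|_F\le\|Y-\hat c\one^\top\|_F=O(1)$. By convexity, and then by using $(\hat\alpha,\hat B)$ as a candidate at $Y+Y/t$,
\[
V(Y)\le t\{V(Y+Y/t)-V(Y)\}\le\langle\rho,Y\rangle+\|Y\|_F^2/(2t)=O(t).
\]
Hence $V_\infty(\pm\psi_i\one^\top)<\infty$.

\emph{Step 2: proof of (\ref{lip}).} Let $\phi\in\{\pm\phi_j\}$ and take a good realization for $c=0$ and $\Phi B=t\phi\one^\top$. Apply Proposition \ref{move}, with $A$ orthogonal in the isotropic case and a diagonal sign matrix in the other case. Dividing by $t\to\infty$ gives
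\[
V_\infty(\phi\one^\top A)\le V_\infty(\phi\one^\top)\le\kappa\|\phi\|_\Psi\le L\kappa .
\]
The convex hull of the vectors $A^\top\one$ is the unit ball of $|\cdot|_*$. Sublinearity now gives $V_\infty(\pm vw^\top)\le L\kappa\|v\|_\Phi|w|_*$, and (\ref{lip}) follows.

\emph{Step 3: $\kappa>0$.} Otherwise (\ref{lip}) gives $V\equiv0$, and the minimizers are exactly the pairs with zero residual and zero penalty. By the good realizations of Step 1, the convex set $\{\Psi\alpha:P(\alpha,0)=0\}$ comes within $M$ of every point $\pm t\psi_i$. It lies in no half-space, so it equals $\R^n$. Fix $E$, let $(\alpha',B')$ be a minimizer at $2E$, and choose $\alpha_t$ with $\Psi\alpha_t=2t\phi_1$ and $P(\alpha_t,0)=0$. The midpoint of $(\alpha',B')$ and $(\alpha_t,0)$ is a minimizer at $t\phi_1\one^\top+E$, with common component $t\phi_1+\Psi\alpha'/2$. Thus at $c=0$, $\Phi B=t\phi_1\one^\top$, the worst loss tends to infinity for every $E$. By Fatou's lemma this contradicts $\risk(P)<\infty$.

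Finally, let $\psi$ attain $\kappa$. The convex function $t\mapsto V(Y+t\psi\one^\top)$ has asymptotic slope $\kappa$, which gives (\ref{slope}).
\end{proof}

\begin{proposition}\label{lasso}
Assume {\rm(A)} and let $S$ be a nonempty set as in {\rm(A)}. Every $\Delta\in\R^{d\times m}$ satisfies
\begin{equation}\label{cone}
\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1}\le3\nu^{-1}\sqrt{|S|}\,\|X\Delta\|_F-\tfrac35\|\Delta\|_{2,1}.
\end{equation}
Moreover, let $Y=X\Gamma+E\in\R^{n\times m}$, with $E$ standard Gaussian and the rows of $\Gamma$ zero outside $S$. Then
\[
\E\sup\big\{\|X(\hat\Gamma-\Gamma)\|_F^2+\lambda(m)\|\hat\Gamma-\Gamma\|_{2,1}\big\}\le C\lambda(m)^2|S|/\nu^2,
\]
where the supremum is over all $\hat\Gamma$ at which $\frac12\|Y-X\hat\Gamma\|_F^2+\lambda(m)\|\hat\Gamma\|_{2,1}$ does not exceed its value at $\Gamma$.
\end{proposition}

\begin{proof}
We use an averaging argument of the kind known for the null space property \cite{LL}. Apply (A) to $\delta=\Delta g$ with $g\sim N(0,I_m)$ and take expectations. This gives
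\[
\|\Delta_S\|_{2,1}-\tfrac14\|\Delta_{S^c}\|_{2,1}\le\nu^{-1}\sqrt{\pi|S|/2}\,\|X\Delta\|_F .
\]
Multiplying by $8/5$ and subtracting $\frac35\|\Delta\|_{2,1}$ gives (\ref{cone}).

Write $\lambda=\lambda(m)$ and $\Delta=\hat\Gamma-\Gamma$. By Gaussian concentration, the probability that some row of $X^\top E$ has norm above $\lambda/5$ is at most $d^{-2}$. Let $W=\|E\|_F$ on this event and $W=0$ otherwise. Cauchy--Schwarz and $d\ge2n$ give $\E W^2\le\sqrt3\,nm/d\le m$. In all cases $\langle E,X\Delta\rangle\le\frac\lambda5\|\Delta\|_{2,1}+W\|X\Delta\|_F$. Comparing the criterion at $\hat\Gamma$ and $\Gamma$ and using (\ref{cone}),
\[
\tfrac12\|X\Delta\|_F^2+\tfrac25\lambda\|\Delta\|_{2,1}\le\big(W+3\lambda\sqrt{|S|}/\nu\big)\|X\Delta\|_F .
\]
The inequality $uv\le u^2+v^2/4$ finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{convex}}

We may assume that $\risk=\risk(P)$ is finite. Take $\kappa$ and $\psi$ from Proposition \ref{rec}. Put $Y_t=t\psi\one^\top+E$ and $e=\hat c(Y_t)-t\psi$, so that $\E\|e\|_\Phi\le\risk$. For an orthogonal matrix $A$ leaving $P$ invariant, the matrix $Y'$ of Proposition \ref{move} equals $t\psi\one^\top+EA+e(\one-A^\top\one)^\top$. With (\ref{lip}) this gives
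\begin{equation}\label{key}
V(t\psi\one^\top+EA)\le V(Y_t)+L\kappa\|e\|_\Phi\,|\one-A^\top\one|_* .
\end{equation}
This holds for every realization, so $A$ may be random. Let $\xi=E^\top\psi\sim N(0,I_K)$ and $E_\perp=(I-\psi\psi^\top)E$. We shall choose $A$ so that $(\xi,A)$ is independent of $E_\perp$. Given $(\xi,A)$, the matrix $E_\perp A$ then has the law of $E_\perp$.

\medskip
(a) Put $w=\one/\sqrt K$ and write $\xi=\zeta w+rx$, where $x$ is a unit vector orthogonal to $w$ and $r\ge0$. Then $\zeta\sim N(0,1)$ and $r^2\sim\chi^2_{K-1}$. For $0<\theta<1$, let $A^\top$ be the rotation by $\theta$ in the plane of $w$ and $x$ that turns $x$ towards $w$. Then $|\one-A^\top\one|_*\le\theta$ and
\[
A^\top\xi-\xi=r\sin\theta\,w-\zeta\sin\theta\,x-(1-\cos\theta)\xi .
\]
The matrix $EA=\psi(A^\top\xi)^\top+E_\perp A$ has the law of $E+\psi(A^\top\xi-\xi)^\top$. Take expectations in (\ref{key}), and remove the last two terms of $A^\top\xi-\xi$ by (\ref{lip}). We obtain
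\begin{multline*}
\E\Big[V\Big(Y_t+\frac{r\sin\theta}{\sqrt K}\psi\one^\top\Big)-V(Y_t)\Big]\\
\le L\kappa\Big\{\theta\risk+\frac{\|\psi\|_\Phi}{\sqrt K}\big(\theta\,\E|\zeta|+\theta^2\,\E\|\xi\|_2\big)\Big\}.
\end{multline*}
As $t\to\infty$ the left side tends to $\kappa\sin\theta\,\E r/\sqrt K$, by (\ref{slope}) and dominated convergence; the domination comes from (\ref{lip}). Divide by $\kappa\theta$ and let $\theta\to0$. Using Proposition \ref{loc},
\[
\frac{\E r}{\sqrt K}\le L\Big(\risk+\|\psi\|_\Phi\sqrt{\frac2{\pi K}}\Big)\le2L\risk .
\]
Comparing the $\ell_2$ and $\ell_1$ norms in $\R^{K-1}$ gives $\E r\ge\sqrt{2(K-1)/\pi}\ge\sqrt K/2$. This proves (a).

\medskip
(b) Fix $0<\tau\le1$, and let $h$ be the increasing map that carries the law of $|N(0,1)|$ to that of $|N(\tau,1)|$. We claim that
\begin{equation}\label{fold}
y\le h(y)\le e^{\tau^2/2}y\le(1+\tau^2)y .
\end{equation}
The first inequality holds because a shift lowers the Gaussian mass of a centered interval. For the second, the logarithm of the ratio of the densities of $|N(\tau,1)|$ and $e^{\tau^2/2}|N(0,1)|$ is
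\[
\log\cosh(\tau y)-(1-e^{-\tau^2})y^2/2 .
\]
This is concave in $y^2$ and vanishes at zero, so it can change sign only from positive to negative. The first variable is therefore stochastically smaller than the second, which proves (\ref{fold}).

Using auxiliary randomness independent of $E$, draw signs $\epsilon_k$, given $\xi$, so that the variables $\xi'_k=\epsilon_kh(|\xi_k|)$ are independent $N(\tau,1)$. Let $A=\mathrm{diag}(\epsilon_k\,\mathrm{sign}\,\xi_k)$. Then $|\one-A\one|_*\le2$, and $\|\xi'-A\xi\|_\infty\le\tau^2\|\xi\|_\infty$ by (\ref{fold}). The matrix
\[
EA+\psi(\xi'-A\xi)^\top=\psi\xi'^\top+E_\perp A
\]
has the law of $E+\tau\psi\one^\top$. Also $\|\psi\|_\Phi\le L$ and $\E\|\xi\|_\infty\le b:=\sqrt{2\log(2K)}$. Hence (\ref{key}) and (\ref{lip}) give
\[
\E\big[V(Y_t+\tau\psi\one^\top)-V(Y_t)\big]\le2L\kappa\risk+L^2\kappa\tau^2b .
\]
Letting $t\to\infty$ yields $\tau\le2L\risk+L^2\tau^2b$. The choice $\tau=1/(2L^2b)$ gives $\risk\ge1/(8L^3b)$, which proves (b). \qed

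\subsection*{Proof of Theorem \ref{nonconvex}}

We construct a cycle of data sets along which accurate estimation forces $V$ to be nonincreasing. Write $v^{\otimes2}=vv^\top$, and let $\preceq$ be the positive semidefinite order.

\emph{Step 1: a cycle of signals.} By (H3) the matrices $\phi_j\psi_i^\top$ span $\R^{n\times n}$. Thus $I=\sum_{l=1}^Nq_lp_l^\top$, where each $p_l$ is a nonzero multiple of a column of $\Psi$ and each $q_l$ is a multiple of a column of $\Phi$. Shrinking the $p_l$ and enlarging the $q_l$, we may assume that $\sum_lp_l^{\otimes2}\preceq I/2$. Define signals $m_r$ and their common components $c_r$ by
\[
m_{2l-1}=c_{2l-1}=p_l,\qquad m_{2l}=q_l,\quad c_{2l}=0,
\]
with $r$ taken modulo $2N$. Put $D_r=(m_r-c_r)^{\otimes2}-(m_{r+1}-c_r)^{\otimes2}$. Then
\[
H:=\sum_{r=1}^{2N}D_r=\sum_{l=1}^N\big(q_lp_l^\top+p_lq_l^\top-2p_l^{\otimes2}\big)\succeq I .
\]
Set $M_1=0$ and $M_{r+1}=M_r+D_r-H/(2N)$, so that $M_{2N+1}=M_1$. By continuity there is $0<\eta<\|p_1\|_2/2$ such that, for all $r$ and all $\|v\|_2\le2\eta$,
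\begin{equation}\label{cycle}
M_{r+1}+(m_{r+1}-c_r-v)^{\otimes2}\preceq M_r+(m_r-c_r-v)^{\otimes2}-\frac{I}{4N}.
\end{equation}
All these objects depend only on the frames.

\emph{Step 2: a cycle of data sets.} Let $a=\varepsilon K^{-1/4}$, with $\varepsilon>0$ to be fixed below. Put $z=E\one/K$, $Z=E-z\one^\top$ and $\Sigma=ZZ^\top/K$, and define
\[
T_r=I+a^2M_r/2,\qquad Y_r=(am_r+z)\one^\top+T_rZ .
\]
The matrix $am_r\one^\top+E$ follows (\ref{model}), with a parameter in $\Theta$ and common component $ac_r$. The law of $Y_r$ differs from it only in that the $K-1$ independent orthonormal channel contrasts have covariance $T_r^2$ instead of $I$. For large $K$, the Kullback--Leibler divergence is
\[
\frac{K-1}2\big\{\mathrm{tr}(T_r^2-I)-\log\det T_r^2\big\},
\]
which tends to $\varepsilon^4\|M_r\|_F^2/4$. By Pinsker's inequality we can fix $\varepsilon$ so that all $2N$ total variation distances are at most $1/(8N)$ for large $K$.

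As $K\to\infty$, we have $z/a\to0$ and $\Sigma\to I$ in probability. Hence the event
\[
\Omega=\Big\{\|z\|_2\le a\eta,\quad\max_r\|T_r\Sigma T_r-\Sigma-a^2M_r\|_{op}\le\frac{a^2}{8N}\Big\}
\]
has probability above $1/2$ for large $K$. Both conclusions hold for $K\ge K_0$, where $K_0$ depends only on the frames.

\emph{Step 3: the contradiction.} Suppose that $K\ge K_0$ and $\risk(P)\le a\eta/(8N)$. By Markov's inequality and Step 2, the probability that some minimizer at $Y_r$ has $\|\hat c-ac_r\|_2>a\eta$ is at most $1/(4N)$. So there is a realization in $\Omega$ for which this happens for no $r$. Fix it, and let $\hat c_r$ come from a minimizer at $Y_r$. Then $\hat c_r-z=a(c_r+v_r)$ with $\|v_r\|_2\le2\eta$.

Since $Z\one=0$, for all $r$ and all $u\in\R^n$,
\[
K^{-1}(Y_r-u\one^\top)(Y_r-u\one^\top)^\top=(am_r+z-u)^{\otimes2}+T_r\Sigma T_r .
\]
Let $R=Y_r-\hat c_r\one^\top$ and $R'=Y_{r+1}-\hat c_r\one^\top$. The last identity, (\ref{cycle}) and the definition of $\Omega$ give $R'R'^\top\preceq RR^\top$. Consequently $R'=RA$, where $A=R^+R'$ is a contraction and $R^+$ is the pseudoinverse. Proposition \ref{move} gives $V(Y_{r+1})\le V(Y_r)$.

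Because $Y_{2N+1}=Y_1$, all these inequalities are equalities. By the equality case of Proposition \ref{move}, $\hat c_1$ also comes from a minimizer at $Y_2$. It is then within $a\eta$ of both $ap_1$ and $0$, contrary to $\eta<\|p_1\|_2/2$.

Thus $\risk(P)\ge\varepsilon\eta K^{-1/4}/(8N)$ for $K\ge K_0$. Proposition \ref{loc} covers $K<K_0$ with a smaller constant. \qed

\subsection*{Proof of Theorem \ref{upper}}

Enlarge the true support to a set $S$ with exactly $s_1$ indices in $\Psi$ and $s_2$ in $\Phi$, and call the second part $T$.

\medskip
(a) Apply Proposition \ref{lasso} with $m=K$ to the matrix $\Gamma$ obtained by stacking $\alpha\one^\top$ on $B$, and use $\sqrt K\|\hat\alpha-\alpha\|_1\le\|\hat\Gamma-\Gamma\|_{2,1}$.

\medskip
(b) Put $\lambda=1/\sqrt{\log(2K)}$ and $\mathrm{mid}(y)=(\max_ky_k+\min_ky_k)/2$. For $y\in\R^K$ and $t\in\R$,
\begin{gather*}
\lambda\|y\|_\infty-\lambda^2/2\le\min_\beta\big\{\tfrac12\|y-\beta\|_2^2+\lambda\|\beta\|_\infty\big\}\le\lambda\|y\|_\infty,\\
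\|y-t\one\|_\infty=|\mathrm{mid}(y)-t|+\tfrac12\big(\max_ky_k-\min_ky_k\big).
\end{gather*}
Define $b_j(\alpha')=\mathrm{mid}(Y^\top\phi_j)-\phi_j^\top\Psi\alpha'$. Since $\Phi$ is orthonormal, the minimization over $B$ separates by rows, and the two displays give
\[
\|\hat\alpha\|_1+\|b(\hat\alpha)\|_1\le\|\alpha\|_1+\|b(\alpha)\|_1+n\lambda/2 .
\]
The vector $\delta=(\hat\alpha-\alpha,\,b(\hat\alpha)-b(\alpha))$ satisfies $X\delta=0$, and $b_j(\alpha)=\mathrm{mid}(E^\top\phi_j)$ for $j\notin T$. By (\ref{cone}) and the triangle inequality,
\[
\tfrac35\|\delta\|_1\le\|\delta_{S^c}\|_1-\|\delta_S\|_1\le2\sum_{j\notin T}|\mathrm{mid}(E^\top\phi_j)|+n\lambda/2 .
\]
The maximum of $K$ independent standard normal variables has variance at most $C/\log(2K)$ \cite{Chat}. By symmetry, their midrange is centered and obeys the same variance bound. Taking expectations proves (b).

\medskip
For (c) and (d), complete $\one/\sqrt K$ to an orthogonal matrix $[\one/\sqrt K,Q]$, and put $\gamma=(\alpha,\bar\beta)$ and $U=\Phi BQ$. The data and the sum of squares split into the parts
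\begin{equation}\label{split}
Y\one/\sqrt K=\sqrt KX\gamma+g,\qquad YQ=U+G,
\end{equation}
where $g$ and $G$ are independent and standard Gaussian.

\medskip
(c) Enlarge the support of a minimizer in the same way to $\hat S$, with second part $\hat T$. For $|J|=s_2$, let $\Pi_J$ be the orthogonal projection onto the span of $\{\phi_j:j\in J\}$. It has rank $s_2$ by (A). Let $\zeta_J$ be the coordinate of $G$ along the unit matrix in the direction $(I-\Pi_J)U$, or along any fixed unit matrix if this direction is zero. Put $v=\sqrt KX(\hat\gamma-\gamma)$.

Compare the minimizer with the candidate that keeps the true $\gamma$ and fits $YQ$ by least squares on $T$:
\[
\|g-v\|_2^2+\|(I-\Pi_{\hat T})(U+G)\|_F^2\le\|g\|_2^2+\|(I-\Pi_T)G\|_F^2 .
\]
Expanding and completing the square in $\|(I-\Pi_{\hat T})U\|_F$ gives
\[
\|v\|_2^2\le2\langle g,v\rangle+\max_J\|\Pi_JG\|_F^2-\|\Pi_TG\|_F^2+\max_J\zeta_J^2 .
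\]
The vector $v$ lies in one of at most $d^s$ fixed subspaces of dimension at most $2s$. So $2\langle g,v\rangle\le\frac12\|v\|_2^2+2\max_\Pi\|\Pi g\|_2^2$, where $\Pi$ ranges over the projections onto these subspaces. The expected maximum of $M$ variables with law $\chi^2_m$ is at most $m+2\sqrt{m\log M}+2\log M$ \cite[Section 2.5]{BLM}. Apply this to the three maxima. The leading term $s_2(K-1)$ cancels against $\E\|\Pi_TG\|_F^2$, leaving
\[
\E\|v\|_2^2\le Cs\big(\log d+\sqrt{K\log d}\big).
\]
Adding (A) for $S$ and for $\hat S\setminus S$ gives $\|\hat\gamma-\gamma\|_1\le\frac83\nu^{-1}\sqrt{s/K}\,\|v\|_2$. This proves (c).

\medskip
(d) The penalty splits along (\ref{split}) as well. Apply Proposition \ref{lasso} first with $m=1$, $\Gamma=\sqrt K\gamma$ and support $S$. Apply it again with $m=K-1$, support $T$, and $\Gamma$ obtained by stacking zero on $BQ$. The first application bounds $\hat\alpha-\alpha$, and the two prediction errors add. \qed

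\subsection*{Proof of Theorem \ref{tuned}}

Put $\omega_j=\phi_j^\top\psi$, $e=\hat c-c$, $e_j=\phi_j^\top e$ and $\beta_j=b_j\one$. Write $E^\top\phi_j=z_j\one+Z_j$ with $Z_j\perp\one$. By Gaussian and chi-square tail bounds, outside an event of probability $Cne^{-K/C}$,
\[
|z_j|\le1/2\quad\text{and}\quad K/4\le\|Z_j\|_2^2\le3K\qquad\text{for all }j .
\]
Order the indices $j\notin T$ by increasing $\|E^\top\phi_j\|_2$. Given all the $|z_j|$ and $Z_j$, this order is fixed and the signs of the $z_j$ are independent and symmetric. By L\'evy's maximal inequality, the probability that some partial sum of the $\omega_jz_j$ in this order exceeds $x/\sqrt K$ is at most
\[
2\,\mathbb P\Big(\sum_{j\notin T}\omega_jz_j>x/\sqrt K\Big)\le e^{-x^2/2}.
\]
We work outside these two exceptional events, neither of which involves $\lambda_\alpha$ or $\lambda_\beta$.

We may assume that $\|e\|_2\le\mu_T/8$. Since $\mu_T\le\sqrt n$, this gives $\|e\|_\Psi\le L\sqrt n\|e\|_2\le Ln/8$, whereas $\|c\|_\Psi=Ln$. Let $\rho$ be the residual matrix. Optimality in $\alpha$ gives $\|\Psi^\top\rho\one\|_\infty\le\lambda_\alpha$ and $\hat c^\top\rho\one=\lambda_\alpha\|\hat\alpha\|_1$. Therefore
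\begin{equation}\label{pos}
c^\top\rho\one\ge\lambda_\alpha\big(\|c\|_\Psi-2\|e\|_\Psi\big)\ge0 .
\end{equation}
Optimality in $B$ says that $\rho^\top\phi_j$ is the projection of $(b_j+z_j-e_j)\one+Z_j$ onto the Euclidean ball of radius $\lambda_\beta$. So (\ref{pos}) implies
\[
\sum_j\omega_jH_j(b_j+z_j-e_j)\ge0,\qquad
H_j(u)=\frac{u\,\max(\lambda_\beta,\sqrt K)}{\max\big(\lambda_\beta,\sqrt{Ku^2+\|Z_j\|_2^2}\big)} .
\]
By the bounds on $\|Z_j\|_2$, each $H_j$ is odd, increasing and $2$-Lipschitz, with $H_j(1/2)\ge1/4$. Hence
\[
\sum_{j\in T}\omega_jH_j(b_j+z_j)\le-\mu_T/4 .
\]
For $j\notin T$, the weights $H_j(z_j)/z_j$ lie in $[0,2]$ and are nonincreasing in the chosen order. Summation by parts gives $\sum_{j\notin T}\omega_jH_j(z_j)\le2x/\sqrt K$. By the Lipschitz bound and $\|\omega\|_2=1$, we conclude that
\[
0\le-\mu_T/4+2x/\sqrt K+2\|e\|_2 ,
\]
which is the claim. \qed

\end{document}
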